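# Near-Optimal Coresets for Dirichlet Process Partition Laws via Affine Relocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing a draw from a Dirichlet process posterior and clustering $R$ reference points by their density values gives a random partition, whose law describes clustering uncertainty. We ask how many weighted points are needed to reproduce this law within $\varepsilon$ in total variation. For every dataset and every fixed bounded kernel, in any dimension, we show that $O(R^{3/2}/\varepsilon)$ points suffice, whatever the sample size and without separation conditions. The coreset keeps the influential observations and moves a weighted subsample of the others by one explicit affine map, which acts on their vectors of kernel values. For $\varepsilon$ between $R^{-1/2}$ and a small constant, we prove worst-case converses using a Gaussian kernel in dimension about $R$. No relocation, however flexible, improves the size by more than a factor $O(\log R)$. Weighted subsets without relocation need order $R^2$ points, and their optimal size is $(1/2+o(1))R^2$ when $\varepsilon\to0$ and $\varepsilon\sqrt R\to\infty$. The upper bounds rest on a total variation inequality for gamma convolutions and apply to the posterior of any $R$ bounded linear functionals.

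**Keywords:** Bayesian bootstrap; coresets; density-based clustering; Dirichlet process; gamma convolutions; total variation.

## 1 Introduction

A posterior distribution on densities induces a distribution on density-based clusterings (Buch et al., 2026; Bariletto and Walker, 2026). Flores (2025) proposed compressing a dataset so that this distribution is preserved. That method smooths predictive draws from a Dirichlet process (DP), partitions a common reference set, and fits an affine transformation of a uniform subsample. Its consistency theorem shows that, under geometric stability conditions, the full-data and coreset partitions approach the same deterministic limit.

This leaves open how large a coreset must be when the partition is actually uncertain. It also leaves open whether moving points helps, since the untransformed subsample is consistent too. Flores suggests two further directions: combining relocation with reweighting, and replacing affine maps by normalizing flows.

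We answer these questions in the worst case, for clustering rules that read a smoothed DP posterior draw at $R$ reference points. For total variation error $\varepsilon$ between $R^{-1/2}$ and a small constant, the required sizes are as follows.

| Coreset | Sufficient for every dataset | Necessary for some dataset |
|---|---|---|
| Weighted subset | $\{\frac12+O((\varepsilon\sqrt R)^{-2/3})\}R^2$ | $\{\frac12-O(\varepsilon)\}R^2$ |
| Weighted and relocated | $O(R^{3/2}/\varepsilon)$, with one affine map | $\Omega(R^{3/2}/(\varepsilon\log R))$, with any relocation |

Thus relocation changes the exponent, and an affine map already attains the best exponent. Our setting differs from the implementation of Flores (2025) in three ways. We use posterior draws, which are the limits of long predictive trajectories. We fix the kernel and cluster using only the density values at the reference points. Finally, our affine map acts on vectors of kernel values instead of on observations, and it leaves the influential observations in place.

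The closest general theory concerns likelihood-based coresets. Campbell (2024) proves upper bounds under subexponentiality conditions and a lower bound equal to the parameter dimension. Manousakas et al. (2020) show that, in a Gaussian location model, one synthetic point can replace a subset whose size must grow with the dimension. Coresets for kernel density estimates (Phillips and Tai, 2020; Turner et al., 2021) approximate one density and do not address its posterior law.

For Dirichlet posteriors, Barrientos and Peña (2020) use subsamples with inflated weights. Vashishtha and Maillard (2026) recenter and rescale a subsample to approximate a single Dirichlet mean. Moment matching is also an established way to approximate gamma convolutions; see Laverny et al. (2021). We know of no earlier bound that is uniform over datasets for the number of points needed to preserve these posterior laws in total variation.

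Section 2 defines the problem and the construction. Section 3 states the guarantees, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2 Background and methodology

### 2.1 Posterior partitions

Fix reference points $x_1,\dots,x_R\in\mathbb R^d$, with $R\ge2$, and a kernel $K$ that includes the bandwidth. Write
$$\varphi(y)=\big(K(x_r-y)\big)_{r\le R}\in\mathbb R^R .$$
Given observations $y_1,\dots,y_N$, let $P$ be a DP with parameter measure $\alpha F+\sum_i\delta_{y_i}$, where $\alpha\ge0$ and $F$ is a probability measure. The values of $K*P$ on the reference set form the vector $f_N=\int\varphi\,dP$. By the gamma representation of the DP (Ferguson, 1973),
$$f_N=\frac{\int\varphi\,d\Gamma_0+\sum_iG_i\varphi(y_i)}{\Gamma_0(\mathbb R^d)+\sum_iG_i}.\tag{2.1}$$
Here $\Gamma_0$ is a gamma process with parameter $\alpha F$, the $G_i$ are $\mathrm{Gamma}(1)$, and all are independent. Gamma variables have unit scale throughout.

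Our main example of a clustering rule is the *graph rule*, as in Bariletto and Walker (2026). It retains the reference points with density at least $\tau$, joins those within a fixed radius, and returns the connected components. The other points are singletons.

### 2.2 Coresets

A *coreset* of size $n$ consists of weights $w_j>0$ and vectors $z_j\in\mathbb R^R$, $j\le n$. It generates
$$f_\star=\frac{\int\varphi\,d\Gamma_0+\sum_jG_jz_j}{\Gamma_0(\mathbb R^d)+\sum_jG_j},\qquad G_j\sim\mathrm{Gamma}(w_j)\text{ independently}.\tag{2.2}$$
It is a *weighted subset* if every $z_j$ is one of the $\varphi(y_i)$. General coresets include the choice $z_j=\varphi(T(y_j))$ for any transformation $T$ of the observation space, such as a normalizing flow.

We measure error by the total variation distance $\mathrm{TV}$. If $\mathrm{TV}(f_N,f_\star)\le\varepsilon$, then every event about the partition has its posterior probability preserved within $\varepsilon$. Variation of information is at most $\log R$, so the Wasserstein distance between partition laws used by Flores (2025) is then at most $\varepsilon\log R$.

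### 2.3 The affine construction

Put $m=R+1$ and $v_i=(1,\varphi(y_i))\in\mathbb R^m$. The *leverage* of $u_i$ in a list of vectors is $u_i^\top(\sum_ju_ju_j^\top)^+u_i$. Leverages sum to the rank of the list.

We use Lemma 1 of Cohen et al. (2015): for every $\ell>0$ there are $b_i\in[0,1]$, at most $m/\ell$ of them different from $1$, such that all leverages in the list $(b_iv_i)_i$ are at most $\ell$.

**Algorithm 1 (Affine coreset).** The inputs are $v_1,\dots,v_N$ and parameters $0<\ell\le\theta$.

1. Choose $b_i$ as above. On the span of the $b_iv_i$, use coordinates in which $\sum_ib_i^2v_iv_i^\top=I$.
2. Keep each observation with $b_i<1$, with weight one. Call $\mathcal B=\{i:b_i=1\}$ the *bulk*, and stop if it is empty. Let $W=|\mathcal B|$, and let $h_i$ be the leverage of $v_i$ within the bulk.
3. Sample each $i\in\mathcal B$ independently with probability $p_i\ge\min\{1,h_i/\theta\}$. Give the sampled points weights $w_i\propto1/p_i$ summing to $W$.
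4. Compute
$$\bar v=\frac1W\sum_{\mathcal B}v_i,\qquad \Sigma=\sum_{\mathcal B}(v_i-\bar v)(v_i-\bar v)^\top,$$
$$\hat v=\frac1W\sum w_iv_i,\qquad \hat\Sigma=\sum w_i(v_i-\hat v)(v_i-\hat v)^\top .$$
5. Replace each sampled $v_i$ by $Tv_i$, where
$$Tv=\bar v+A(v-\hat v),\qquad A=\hat\Sigma^{-1/2}(\hat\Sigma^{1/2}\Sigma\hat\Sigma^{1/2})^{1/2}\hat\Sigma^{-1/2}.$$
Inverses are taken on the range of $\Sigma$. The run fails if the sample is empty or these inverses do not exist.

The map $T$ is the optimal transport map between Gaussian laws with the corresponding moments (Olkin and Pukelsheim, 1982). Each $Tv_i$ lies in the affine hull of the bulk, so in the original coordinates it has the form $(1,z_i)$. The output is therefore a coreset in the sense of (2.2). It does not depend on the prior or on the clustering rule.

## 3 Theoretical analysis

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm of a matrix or tensor. For $\mu=\sum_jw_j\delta_{v_j}$, a finite sum with positive weights, define
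$$S_\mu=\sum_jG_jv_j,\qquad M_k(\mu)=\int v^{\otimes k}\,d\mu ,$$
with independent $G_j\sim\mathrm{Gamma}(w_j)$. The results use the following conditions, as indicated in their statements.

**(A1) Reference-set clustering.** The kernel is fixed, bounded and measurable. The partition is a measurable function of the $R$ density values, and the same function is applied to $f_N$ and $f_\star$.

**(A2) Regularity at level $\ell$.** For the measure $\sum_jw_j\delta_{v_j}$, there are $b_j\in[0,1]$ with $\sum_jw_jb_j^2v_jv_j^\top=I$ and $b_j^2|v_j|^2\le\ell$ for all $j$.

**(A3) Balanced leverage.** All leverages in the list $(1,\varphi(y_i))$, $i\le N$, are at most $\kappa R/N$.

**(A4) Accuracy range.** $R^{-1/2}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small universal constant. In particular, $R$ is large.

Condition (A1) allows the threshold to be chosen from the density values of each draw. Condition (A2) places no restriction on the data, because Step 1 of Algorithm 1 enforces it.

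### 3.1 Control by moments

For a finitely supported signed measure $\sigma$, set
$$\Delta(\sigma)=\sum_{k=3}^5\|M_k(\sigma)\|+\int|v|^6\,d|\sigma| .$$

**Proposition 1 (Comparison of gamma convolutions).** *Let $\mu$ and $\nu$ satisfy (A2) in dimension at most $m$, with $\ell\le c/\log(em)$. If $M_1(\mu)=M_1(\nu)$ and $M_2(\mu)=M_2(\nu)$, then*
$$\mathrm{TV}(S_\mu,S_\nu)\le C\,\Delta(\nu-\mu).$$

The constant does not depend on the dimension or the number of atoms. Neither law needs to be close to a Gaussian law.

### 3.2 Relocation and reweighting

An affine map can match the first two moments exactly. The next theorem shows that the map in Algorithm 1 does so without much disturbing the higher ones.

**Theorem 2 (Affine coresets).** *Assume (A1).*

*(a) For every dataset and $0<\varepsilon<1$, run Algorithm 1 with $\ell=\theta=c\varepsilon/\sqrt m$ and $p_i=\min\{1,h_i/\theta\}$. With probability at least $0.9$, it returns a coreset of size at most $CR^{3/2}/\varepsilon$ with $\mathrm{TV}(f_N,f_\star)\le\varepsilon$.*

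*(b) If (A3) holds and $C\kappa R\log R\le n\le N$, one may take all $b_i=1$ and $p_i=n/N$. Then, with probability at least $0.9$,*
$$\mathrm{TV}(f_N,f_\star)\le C\kappa R^{3/2}/\sqrt{nN}.$$

In part (b) the coreset is an affine image of an equally weighted uniform subsample. For bounded $\kappa$ and $N\ge R^2/\varepsilon^2$, an expected size of $O(R\log R)$ suffices.

Without relocation, our construction uses the weights to match the second moments. This costs about $R^2/2$ points.

**Theorem 3 (Weighted subsets).** *Under (A1), for every dataset, $0<\varepsilon<1$ and $0<\eta\le1$, there is a weighted subset with $\mathrm{TV}(f_N,f_\star)\le\varepsilon$ and size at most*
$$\tfrac12(1+\eta)(R+2)^2+\frac{CR^{3/2}}{\varepsilon\sqrt\eta}.$$

The proofs of Theorems 2 and 3 apply to any bounded measurable map $\varphi$ into $\mathbb R^R$.

### 3.3 Lower bounds

The converse results require only that the coreset preserve the partition law at one threshold, which it may know in advance.

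**Theorem 4 (Lower bounds).** *Assume (A4). There are a Gaussian kernel in dimension $d\le R$, a reference set, a prior and a graph rule, all depending only on $R$, with the following properties. Here "accurate" means that the partition law is reproduced within $\varepsilon$ in total variation.*

*(a) For some dataset, every accurate weighted subset has size at least $(\frac12-C\varepsilon)R^2$. The dataset can be taken arbitrarily large, and it satisfies (A3) with $\kappa=1$.*

*(b) Any deterministic encoding of datasets from which an accurate partition law can be recovered uses at least $cR^{5/2}/\varepsilon$ bits on some dataset.*

*(c) For some dataset, every accurate coreset, with arbitrary positive weights and arbitrary locations, has size at least $cR^{3/2}/(\varepsilon\log R)$.*

Let $n_{\rm rel}(R,\varepsilon)$ be the least $n$ such that every instance satisfying (A1) has an accurate coreset of size at most $n$. Define $n_{\rm sub}(R,\varepsilon)$ likewise for weighted subsets. Combining the three theorems, with $\eta=(\varepsilon\sqrt R)^{-2/3}$ in Theorem 3, gives our main conclusion.

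**Corollary 5 (Worst-case coreset sizes).** *Under (A4),*
$$\frac{cR^{3/2}}{\varepsilon\log R}\le n_{\rm rel}(R,\varepsilon)\le\frac{CR^{3/2}}{\varepsilon},\qquad \frac12-C\varepsilon\le\frac{n_{\rm sub}(R,\varepsilon)}{R^2}\le\frac12+\frac{C}{(\varepsilon\sqrt R)^{2/3}} .$$

The gap can be wider on a single dataset. On the large datasets of Theorem 4(a), a transformed uniform subsample needs only $O(R\log R)$ points, while the best weighted subset needs order $R^2$.

## 4 Discussion

The two exponents come from different moments. A weighted subset must reproduce about $R^2/2$ pairwise dependencies using one free parameter per point. An affine map removes this cost. What remains is third-order dependence, which $n$ points reproduce to order $R^{3/2}/n$. Theorem 4(b) shows that this dependence is visible in the partition itself.

The results have several limits. The lower bounds concern total variation and use dimension of order $R$, so smaller coresets may exist for smooth kernels in low dimension or for weaker metrics. The constants have not been optimized. We do not close the factor $\log R$, and we do not show that an affine map of the observation space attains the upper bound.

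Some restriction on short predictive trajectories is also necessary. With a trajectory of length one, the partition is a function of a single observation. Its law can then be uniform on exponentially many partitions, which no polynomial number of atoms can reproduce.

## Supplementary Material

### S1 Proof of Proposition 1

Say that a law $Q$ has *score bound* $J$ if some $\zeta\in L^2(Q)$ satisfies $\int\zeta\zeta^\top dQ\preceq JI$ and $\int\nabla f\,dQ=\int f\zeta\,dQ$ for all bounded smooth $f$ with bounded gradient. For example, $N(0,\sigma^2I)$ has score bound $\sigma^{-2}$. The first lemma uses the integration by parts scheme of Malliavin calculus (Nualart, 2006).

**Lemma S1.** *If $\mu$ satisfies (A2) in dimension at most $m$, with $\ell\le c/\log(em)$, then the law of $S_\mu$ has score bound $C$.*

*Proof.* Put $u_j=b_jv_j$ and $\Theta=\sum_jG_ju_ju_j^\top$, and let $\lambda$ be the least eigenvalue of $\Theta$. For $t>0$ and $u_j\ne0$,
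$$\log \mathbb Ee^{-tG_ju_ju_j^\top}=-w_j\frac{\log(1+t|u_j|^2)}{|u_j|^2}u_ju_j^\top\preceq-w_j\frac{\log(1+t\ell)}{\ell}u_ju_j^\top .$$
Independent symmetric random matrices satisfy $\mathbb E\operatorname{tr}e^{\sum X_j}\le\operatorname{tr}e^{\sum\log\mathbb Ee^{X_j}}$ (Tropp, 2012, Lemma 3.4). Hence $\mathbb Ee^{-t\lambda}\le m(1+t\ell)^{-1/\ell}$. Take $p=2+\lceil\log m\rceil$, so that $p\ell\le1/2$. Then
$$\mathbb E\lambda^{-p}=\frac1{\Gamma(p)}\int_0^\infty t^{p-1}\mathbb Ee^{-t\lambda}dt\le m\prod_{j=1}^p(1-j\ell)^{-1}\le m2^p,$$
and therefore $\mathbb E\lambda^{-2}\le4e^2$.

Write $\partial_j$ for differentiation in $G_j$. For smooth $\phi$ with polynomially bounded derivatives, $\mathbb E[G_j\partial_j\phi]=\mathbb E[(G_j-w_j)\phi]$. For smooth bounded functions $a_j(G)$ with bounded derivatives, put
$$\mathcal D(a)=\sum_j\{(G_j-w_j)a_j-G_j\partial_ja_j\}.$$
It follows that
$$\mathbb E[\phi\,\mathcal D(a)]=\mathbb E\sum_jG_ja_j\partial_j\phi .\tag{S.1}$$
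We have $\partial_k\mathcal D(a)=a_k-\partial_ka_k+\mathcal D(\partial_ka)$. Applying (S.1) twice gives
$$\mathbb E\mathcal D(a)^2=\mathbb E\sum_jG_ja_j^2+\mathbb E\sum_{j,k}G_jG_k\,\partial_ka_j\,\partial_ja_k .\tag{S.2}$$

Fix a unit vector $x$ and $\eta>0$. Let $Z=(\Theta+\eta I)^{-1}$ and $a_j=b_ju_j^\top Zx$. Then $\sum_jG_ja_j^2\le x^\top Z\Theta Zx\le1/\lambda$. Also $\partial_ka_j=-b_j(u_j^\top Zu_k)(u_k^\top Zx)$, so
$$\sum_{j,k}G_jG_k(\partial_ka_j)^2\le\frac\ell\lambda\sum_kG_k(u_k^\top Zx)^2\le\frac{\ell}{\lambda^2}.$$
By (S.2) and Cauchy–Schwarz, $\mathbb E\mathcal D(a)^2\le C$.

Since $\sum_jG_ja_jv_j=\Theta Zx$, equation (S.1) with $\phi=f(S_\mu)$ gives
$$|\mathbb E[\Theta Zx\cdot\nabla f(S_\mu)]|\le C\{\mathbb Ef(S_\mu)^2\}^{1/2}.$$
As $\eta\downarrow0$, $\Theta Zx\to x$ boundedly and almost surely. The Riesz representation theorem now supplies $\zeta$, with $\mathbb E(x\cdot\zeta)^2\le C$ for every unit $x$. ∎

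If $g$ is the Fourier transform of a finite signed measure, let $\|g\|_*$ be the total mass of the absolute value of that measure. This norm is submultiplicative, equals one on characteristic functions, and satisfies $\mathrm{TV}(P,Q)=\frac12\|\hat P-\hat Q\|_*$.

The characteristic function of $S_\mu$ is $\exp\{-\int\log(1-i\xi\cdot v)\,d\mu\}$. The terms of order at least three in its exponent are
$$\Psi_\mu(\xi)=\sum_{k=3}^5\frac1k\langle M_k(\mu),(i\xi)^{\otimes k}\rangle+\int\!\!\int_0^1\frac{(i\xi\cdot v)^6s^5}{1-is\,\xi\cdot v}\,ds\,d\mu(v).\tag{S.3}$$
We extend $\Psi$ linearly to signed measures. The next lemma places each derivative on a separate convolution factor, a device also used by Bobkov et al. (2014).

**Lemma S2.** *Let $Q$ have score bound $J\ge1$. For every real tensor $U$ of order $k$ and every finitely supported signed measure $\sigma$,*
$$\|\langle U,(i\xi)^{\otimes k}\rangle\hat Q^k\|_*\le J^{k/2}\|U\|,\qquad \|\Psi_\sigma\hat Q^6\|_*\le J^3\Delta(\sigma).$$
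*The last term of (S.3) contributes at most $J^3\int|v|^6d|\sigma|$ to the second bound.*

*Proof.* Let $X_1,\dots,X_k$ be independent with law $Q$. Since $\mathbb E[\zeta(X_1)e^{i\xi\cdot X_1}]=i\xi\hat Q(\xi)$, the first transform equals
$$\mathbb E\big[\langle U,\zeta(X_1)\otimes\dots\otimes\zeta(X_k)\rangle e^{i\xi\cdot\sum X_j}\big].$$
The inner product has second moment at most $J^k\|U\|^2$, which proves the first bound. Apply this bound to each term of (S.3). For the last term, use $U=v^{\otimes6}$ and note that $(1-is\,\xi\cdot v)^{-1}$ is a characteristic function. ∎

*Proof of Proposition 1.* The measure $\mu_t=(1-t)\mu+t\nu$ satisfies (A2) at level $\ell$. After its atoms are multiplied by $\sqrt6$, the measure $\mu_t/6$ satisfies (A2) at level $6\ell$. By Lemma S1, the law $Q_t$ of $S_{\mu_t/6}$ has score bound $C$.

The characteristic function of $S_{\mu_t}$ is $\hat Q_t^6$. Because the first two moments of $\mu$ and $\nu$ agree, its derivative in $t$ is $\Psi_{\nu-\mu}\hat Q_t^6$. Integrate over $[0,1]$ and apply Lemma S2. ∎

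### S2 Proofs of the upper bounds

We first record a tensor inequality. If $w_i\ge0$, $\sum_iw_ix_ix_i^\top\preceq\beta I$ and $\|U_i\|\le r$, then
$$\Big\|\sum_iw_i\,a_i\otimes x_i\otimes U_i\Big\|^2\le\beta r^2\sum_iw_i|a_i|^2 .\tag{S.4}$$
Indeed, the inner product of this tensor with a unit tensor $V$ is at most $r\sum_iw_i|a_i|\,\|V(\cdot,x_i,\cdot)\|$. Cauchy–Schwarz and $\sum_iw_i\|V(\cdot,x_i,\cdot)\|^2\le\beta$ give (S.4).

Both proofs use the coordinates of Step 1 of Algorithm 1. If the bulk is empty, all $N\le m/\ell$ observations are kept and there is nothing to prove. Otherwise put $B=\sum_{\mathcal B}v_iv_i^\top$. Then
$$B\preceq I,\qquad |v_i|^2\le\ell\quad(i\in\mathcal B),\qquad\sum_{\mathcal B}|v_i|^2\le m .$$
There is also a vector $e$ with $e\cdot v_i=1$ for all $i\in\mathcal B$.

Let $\mu=\sum_{b_i>0}\delta_{v_i}$, which satisfies (A2). Let $\nu$ be obtained from $\mu$ by replacing the bulk with its coreset. The prior and the observations with $b_i=0$ enter (2.1) and (2.2) in the same way, independently of everything else. Hence
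$$\mathrm{TV}(f_N,f_\star)\le\mathrm{TV}(S_\mu,S_\nu).\tag{S.5}$$

**Proof of Theorem 2.** Suppose $\ell\le\theta\le c/\log(em)$. We show that, with probability at least $0.9$, at most $100\sum p_i$ points are sampled and
$$\mathrm{TV}(f_N,f_\star)\le C\sqrt{m\ell\theta}.\tag{S.6}$$
Part (a) then follows because $\sum p_i\le m/\theta$ and at most $m/\ell$ other points are kept. Part (b) follows with $\ell=\kappa R/N$ and $\theta=\kappa R/n$. All sums below are over the bulk.

*Step 1: sampling errors.* Let $c_i=v_i-\bar v$. For every $x$,
$$x^\top\Sigma x=\min_t\,(x-te)^\top B(x-te),\tag{S.7}$$
with the minimum at $t=\bar v\cdot x$. In particular $\Sigma\preceq I$. Testing $v_iv_i^\top\preceq h_iB$ against $v_i$, $e$ and $x-(\bar v\cdot x)e$ gives, respectively,
$$h_i\ge|v_i|^2,\qquad h_i\ge1/W,\qquad h_i\ge|\Sigma^{-1/2}c_i|^2 .$$

Let $\omega_i=1/p_i$ if $i$ is sampled, and $\omega_i=0$ otherwise. The $\omega_i$ are independent, with mean one and variance at most $\theta/h_i$. Put
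$$\hat W=\sum\omega_i,\qquad g=W^{-1/2}\sum(\omega_i-1)\Sigma^{-1/2}c_i,\qquad E=\sum(\omega_i-1)c_ic_i^\top .$$
The three bounds on $h_i$ yield
$$\mathbb E(\hat W/W-1)^2\le\theta,\qquad\mathbb E|g|^2\le\theta,\qquad\mathbb E\|\Sigma^{-1/2}E\|^2\le\theta m,$$
$$\mathbb E\Big\|\sum(\omega_i-1)v_i^{\otimes k}\Big\|^2\le\theta\sum|v_i|^{2k-2}\le m\ell\theta\qquad(k=3,4,5).$$

Let $\hat B=\sum\omega_iv_iv_i^\top$. On the range of $B$, the matrices $(\omega_i-1)B^{-1/2}v_iv_i^\top B^{-1/2}$ have operator norm at most $\theta$, and the sum of their expected squares is at most $\theta I$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives $B/2\preceq\hat B\preceq3B/2$, except with probability $2me^{-c/\theta}\le0.01$.

By Markov's inequality, with probability at least $0.9$ this event holds, and the sample size and the six squared errors above are each at most 100 times their expectations. Fix such a sample.

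*Step 2: the map is bounded.* We have $w_i=\rho\omega_i$ with $\rho=W/\hat W$. Since $W=e^\top Be$ and $\hat W=e^\top\hat Be$, we get $\rho\in[2/3,2]$, and then $|\rho-1|\le C\sqrt\theta$.

Formula (S.7) also holds for $\hat\Sigma$ and $\rho\hat B$. Thus $\Sigma/3\preceq\hat\Sigma\preceq3\Sigma$, and the run does not fail. The matrix $A$ is symmetric and $A\hat\Sigma A=\Sigma$. Evaluating this identity on an eigenvector shows that the eigenvalues of $A$ are at most $\sqrt3$. Hence $|Tv_i|\le5\sqrt\ell$.

By construction, $\sum w_iTv_i=\sum v_i$ and $\sum w_i(Tv_i)(Tv_i)^\top=B$. So $\nu$ satisfies (A2) at level $25\ell$ and has the same first two moments as $\mu$.

*Step 3: the map moves little.* We have
$$\sum w_i|Tv_i-v_i|^2=W|\hat v-\bar v|^2+\operatorname{tr}(\Sigma+\hat\Sigma-2A\hat\Sigma).$$
The number $\operatorname{tr}(A\hat\Sigma)$ is the nuclear norm of $\Sigma^{1/2}\hat\Sigma^{1/2}$, which is at least its trace. Therefore
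$$\operatorname{tr}(\Sigma+\hat\Sigma-2A\hat\Sigma)\le\|\Sigma^{1/2}-\hat\Sigma^{1/2}\|^2\le\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\|^2 .$$
For the last inequality, expand in the eigenbases of the two matrices and use $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$.

Now $\sqrt W(\hat v-\bar v)=\rho\Sigma^{1/2}g$ and
$$\hat\Sigma-\Sigma=\rho E+(\rho-1)\Sigma-\rho^2\Sigma^{1/2}gg^\top\Sigma^{1/2}.$$
Step 1 and $\Sigma\preceq I$ give
$$\sum w_i|Tv_i-v_i|^2\le C\theta m .\tag{S.8}$$

*Step 4: higher moments.* For $k=3,4,5$,
$$M_k(\nu-\mu)=\sum w_i\{(Tv_i)^{\otimes k}-v_i^{\otimes k}\}+\rho\sum(\omega_i-1)v_i^{\otimes k}+(\rho-1)\sum v_i^{\otimes k}.$$
The second term has norm at most $C\sqrt{m\ell\theta}$ by Step 1. So does the third, because (S.4) gives $\|\sum v_i^{\otimes k}\|^2\le m\ell$.

Telescope the first term into $k$ sums. Each has one factor $Tv_i-v_i$ and at least two further factors, each equal to $v_i$ or $Tv_i$. Both $\sum w_iv_iv_i^\top$ and $\sum w_i(Tv_i)(Tv_i)^\top$ are at most $3I$. By (S.4) and (S.8), each of the $k$ sums has norm at most $C\sqrt{m\ell\theta}$.

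Finally, $\int|v|^6d|\nu-\mu|\le Cm\ell^2\le Cm\ell\theta$. Proposition 1 and (S.5) prove (S.6) when $m\ell\theta\le1$, and (S.6) is trivial otherwise. ∎

**Proof of Theorem 3.** We use a martingale rounding in the manner of the cube method (Deville and Tillé, 2004), with variance control as in Bansal (2019). Take $\ell=c\varepsilon\sqrt{\eta/m}$, and keep the observations outside the bulk. For $i\in\mathcal B$, set
$$p_i=|v_i|^2/\ell\in(0,1],\qquad u_i=p_i^{-1}(v_i^{\otimes3},v_i^{\otimes4},v_i^{\otimes5}).$$
Starting from $t=p$, we move $t\in[0,1]^{\mathcal B}$ while preserving $\sum t_i$ and $\sum(t_i/p_i)v_iv_i^\top$. These are at most $m_2=m(m+1)/2+1$ linear constraints.

Suppose $k>(1+\eta)m_2$ coordinates of $t$ lie in $(0,1)$. The directions supported on them that respect the constraints form a space of dimension at least $\eta k/2$. The Gram matrix of the corresponding unit vectors $u_i/|u_i|$ has trace $k$. So some nonzero admissible direction $a$ satisfies
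$$\Big|\sum a_iu_i\Big|^2\le\frac2\eta\sum a_i^2|u_i|^2 .$$
Move along $a$ or $-a$ until another coordinate reaches $0$ or $1$, with probabilities chosen so that the step has mean zero.

After finitely many steps, at most $(1+\eta)m_2$ coordinates are fractional. Orthogonality of martingale increments gives
$$\mathbb E\Big|\sum(t_i-p_i)u_i\Big|^2\le\frac2\eta\sum|u_i|^2\,\mathbb E(t_i-p_i)^2\le\frac2\eta\sum p_i|u_i|^2\le\frac{6m\ell^2}\eta .$$
Fix an outcome that satisfies this bound, and use the weights $t_i/p_i$.

The second moments match. Contracting them with $e$ shows that the first moments match too. The measure $\nu$ satisfies (A2), and $\Delta(\nu-\mu)\le C\ell\sqrt{m/\eta}+2m\ell^2$. For small $c$, Proposition 1 and (S.5) give error at most $\varepsilon$.

At most $\sum p_i\le m/\ell$ coordinates of $t$ equal one. The total size is thus at most $(1+\eta)m_2+2m/\ell$, and $m_2\le(R+2)^2/2$. ∎

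### S3 From partitions to signs

Let $d=q$ be the largest multiple of three with $q\le R-2$, and let $K$ be the standard Gaussian density. Take $x_r=e_r$, the coordinate vectors, for $r\le q$. The remaining reference points, called *anchors*, are distinct multiples of $\mathbf 1=(1,\dots,1)$ with norm at most $1/2$. Use $\tau=K(e_1)$, graph radius $2$, $F=\delta_0$ and any $\alpha\ge0$.

The map $y\mapsto(K(e_r-y)-\tau)_{r\le q}$ vanishes at the origin and has Jacobian $\tau I$ there. Given any finite list $z_i\in\mathbb R^q$, the inverse function theorem provides $t>0$ and observations with $|y_i|<1/2$ whose images are $tz_i$. We therefore describe a dataset by its list $(z_i)$. Whether $x_r$ reaches the threshold is recorded by
$$s_r=\operatorname{sign}\Big(\sum_iG_iz_{ir}\Big),\qquad r\le q,\tag{S.9}$$
where $\operatorname{sign}0=1$. The same formula holds for any coreset, after subtracting $\tau$ from its coordinates.

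Under the full data, the anchors always exceed the threshold. There are at least two of them and the graph is complete. So the partition has exactly one nonsingleton block, which is the set of points reaching the threshold. A coreset draw with the same partition has the same signs.

Consequently, partition laws within $\varepsilon$ of each other give sign laws within $\varepsilon$ of each other. This holds for a dataset and a coreset, and also for two datasets.

### S4 Proof of Theorem 4(a)

Take $L$ copies of each vector $\pm(e_a+e_b)$, $a<b\le q$. The local inverse in Section S3 commutes with coordinate permutations. Hence the kernel values at the anchors depend only on the sign $\pm$, and they are affine functions of $z_i$ on this dataset. By symmetry, every leverage equals $(q+1)/N\le R/N$.

As $L\to\infty$, the sign law converges to the sign law $P$ of $N(0,(q-2)I+\mathbf 1\mathbf 1^\top)$. Take $L$ so large that the distance is at most $\varepsilon$. Under $P$, the signs are conditionally independent with common mean $\vartheta=2\Phi(Z/\sqrt{q-2})-1$, where $Z$ is standard normal. Thus
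$$\mathbb E_Ps=0,\qquad c/q\le\mathbb E\vartheta^2\le C/q,\qquad\mathbb E\vartheta^4\le C/q^2,\qquad\mathbb E_Pss^\top\preceq CI .$$
Let $Q$ be the sign law of an accurate weighted subset, so that $\mathrm{TV}(P,Q)\le2\varepsilon$. By Cauchy–Schwarz, every function $f$ satisfies
$$(\mathbb E_Pf-\mathbb E_Qf)^2\le4\varepsilon(\mathbb E_Pf^2+\mathbb E_Qf^2).\tag{S.10}$$
Let $H$ be the set of pairs $\{a,b\}$ for which the subset contains neither of $\pm(e_a+e_b)$. We show that $|H|\le C\varepsilon q^2$.

Put $u=\mathbb E_Qs$ and $g_a=s_a-u_a$. Under $Q$, attach to each pair outside $H$ its signed total gamma weight. These variables are independent, and $g_a$ depends only on the pairs containing $a$. Consider Hoeffding decompositions in these variables, whose orthogonal components are indexed by sets of pairs.

A nonempty set of pairs occurs in at most two of the $g_a$. For $\{a,b\}\in H$, the centered functions $g_a$ and $g_b$ depend on disjoint variables. A set of pairs can therefore occur in $g_ag_b$ only if $\{a,b\}$ is a minimal vertex cover of it. A graph has at most four minimal covers of size two: choose an endpoint of one edge, and then an endpoint of an edge it leaves uncovered. It follows that
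$$\operatorname{Var}_Q(u\cdot s)\le2|u|^2,\qquad\mathbb E_Q\sum_Hg_ag_b=0,\qquad\mathbb E_Q\Big(\sum_Hg_ag_b\Big)^2\le4|H| .$$

Apply (S.10) to $f=u\cdot s$. This gives $|u|^4\le4\varepsilon(C|u|^2+|u|^4)$, so $|u|^2\le C\varepsilon$.

Next let $f=\sum_Hg_ag_b$. With $A_H$ the adjacency matrix of $H$,
$$f=\sum_Hs_as_b-s^\top A_Hu+\sum_Hu_au_b .$$
We have $|A_Hu|^2\le2|H||u|^2$ and $|\sum_Hu_au_b|\le\sqrt{|H|}\,|u|^2$. Also
$$\mathbb E_P\Big(\sum_Hs_as_b\Big)^2\le|H|+2q|H|\,\mathbb E\vartheta^2+|H|^2\,\mathbb E\vartheta^4\le C|H| .$$
Hence $\mathbb E_Pf^2\le C|H|$ and $\mathbb E_Pf\ge c|H|/q-C\varepsilon\sqrt{|H|}$. Now (S.10) gives $|H|/q\le C\sqrt{\varepsilon|H|}$, as required.

The subset has at least $\binom q2-|H|$ points. By (A4), this is at least $(\frac12-C\varepsilon)R^2$. ∎

### S5 Proof of Theorem 4(b) and (c)

**Lemma S3 (Packing).** *Under (A4), there are at least $\exp(cR^{5/2}/\varepsilon)$ datasets whose sign laws are pairwise more than $4\varepsilon$ apart.*

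*Proof.* Write $q=3k$ and split $\mathbb R^q$ into three blocks of size $k$. For an integer $D\le k$, fix a simple $D$-regular bipartite graph with $k$ vertices on each side. Put $\delta=\sqrt k/D$ and assume $\delta\le1$.

*The family.* An array $x$ assigns a vector $x_{ab}\in\{\pm1\}^k$ to each of the $kD$ edges. Let $\mu_x$ give unit mass to each of the $4kD$ vectors
$$\frac{\beta}{\sqrt D}\Big(\sigma e_a,\ \sigma'e_b,\ \frac{\sigma\sigma'x_{ab}}{\sqrt k}\Big),\qquad ab\text{ an edge},\quad\sigma,\sigma'\in\{\pm1\}.$$
Then $M_1(\mu_x)=0$, and $M_2(\mu_x)$ is block diagonal with blocks $4\beta^2I$, $4\beta^2I$ and $4\beta^2(kD)^{-1}\sum x_{ab}x_{ab}^\top$.

A random $kD\times k$ sign matrix has operator norm at most $C\sqrt{kD}$ with probability at least $1/2$ (Vershynin, 2018, Theorem 4.4.5). So for a universal $\beta\in(0,1]$, at least half of the arrays satisfy $M_2(\mu_x)\preceq I/2$. A Hamming ball of radius $k^2D/4$ contains at most a fraction $e^{-k^2D/8}$ of all arrays. Greedy selection gives at least $\frac12e^{k^2D/8}$ arrays with $M_2(\mu_x)\preceq I/2$ that differ pairwise in at least $k^2D/4$ entries.

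For each selected array, write $I-M_2(\mu_x)=\sum_{j\le q}a_ja_j^\top$. Its dataset consists of the atoms of $\mu_x$ and $L$ copies of each $\pm a_j/\sqrt{2L}$. As $L\to\infty$, the vector of sums in (S.9) converges in law to $P_x$, where
$$\hat P_x=\hat\gamma\,e^{\Psi_x},\qquad\gamma=N(0,I),\qquad\Psi_x=\Psi_{\mu_x}.$$
Since $P_x$ has a density, the sign laws converge too.

*Moments.* Every atom of $\mu_x$ has squared norm at most $3/D$. Thus $\int|v|^6d\mu_x\le C\delta^2$, and (S.4) gives $\|M_4(\mu_x)\|\le C\delta$.

After summing over $\sigma$ and $\sigma'$, a tensor entry survives only if its numbers of indices in the three blocks have equal parity. For odd order $j$, all three numbers are odd, so the entry determines the edge $ab$. Different edges then contribute orthogonal tensors, and $\|M_j(\mu_x)\|^2\le16kD(3/D)^j$. Hence $\|M_3(\mu_x)\|\le C\delta$ and $\|M_5(\mu_x)\|\le C\delta^2$.

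*Expansion.* For $t\in[0,1]$, the function $e^{-|\xi|^2/4+t\Psi_x}$ is the characteristic function of $S_{t\mu_x}$ plus an independent $N(0,I/2-tM_2(\mu_x))$ vector. Taylor's formula gives
$$\hat P_x-\hat\gamma-\Psi_x\hat\gamma=\int_0^1(1-t)\big(\Psi_xe^{-|\xi|^2/8}\big)^2e^{-|\xi|^2/4+t\Psi_x}\,dt .$$
By Lemma S2, the right side has $\|\cdot\|_*$ norm at most $C\delta^2$. The fifth-order and remainder terms of $\Psi_x\hat\gamma$ obey the same bound.

For $z=(z^{(1)},z^{(2)},z^{(3)})\in\mathbb R^q$, define the multilinear cubic
$$g_x(z)=\sum_{ab}\sum_{r\le k}x_{ab,r}\,z^{(1)}_az^{(2)}_bz^{(3)}_r .$$
Direct expansion gives $\langle M_3(\mu_x),z^{\otimes3}\rangle=24\beta^3(kD^3)^{-1/2}g_x(z)$. Therefore
$$P_x=\big\{1+8\beta^3(kD^3)^{-1/2}g_x\big\}\gamma+E_x+E'_x,\tag{S.11}$$
where $E_x$ is the even signed measure arising from $M_4$, and $E'_x$ has total absolute mass at most $C\delta^2$.

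*Separation.* For two selected arrays, let $g=g_x-g_{x'}$, and let $s$ be uniform on $\{\pm1\}^q$. Then $\mathbb Eg(s)^2\ge k^2D$. A cubic on the discrete cube satisfies $\{\mathbb Eg(s)^2\}^{1/2}\le e^3\,\mathbb E|g(s)|$ (O'Donnell, 2014, Theorem 9.22). So $\mathbb E|g(s)|\ge ck\sqrt D$.

Let $f(z)$ be $1$, $0$ or $-1$ according as $g(\operatorname{sign}z)$ is positive, zero or negative. This function depends only on the signs of $z$ and is odd almost everywhere. It therefore integrates to zero against $\gamma$, $E_x$ and $E_{x'}$. Moreover,
$$\int fg\,d\gamma=(2/\pi)^{3/2}\,\mathbb E|g(s)| .$$
By (S.11), the sign laws of $P_x$ and $P_{x'}$ are at distance at least $c\delta-C\delta^2$. This is at least $c_1\delta$ when $\delta\le\delta_0$, for universal constants $c_1,\delta_0\in(0,1]$.

Take $D=\lfloor c_2\sqrt k/\varepsilon\rfloor$ with $c_2=c_1/5$. Under (A4), we have $D\le k$ and $\varepsilon/c_2\le\delta\le\delta_0$. The limiting sign laws are then at least $5\varepsilon$ apart, and $k^2D\ge cR^{5/2}/\varepsilon$. Choosing $L$ large completes the proof. ∎

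**Lemma S4 (Covering).** *For large $R$ and $1\le n\le R^2$, the sign laws of all coresets of size at most $n$ can be covered by $R^{CnR}$ total variation balls of radius $3/R$.*

*Proof.* Pad (S.9) with zero vectors so that there are exactly $n$ terms. Put $\eta=R^{-10}$ and $\Lambda=R^{40}$.

*Step 1: small weights.* Suppose $a\le1$ and every weight is either at least $a$ or at most $a/\Lambda$. Call the latter weights, and their terms, *small*. For a small weight, replace $G_j$ by $U_j^{1/w_j}$, with $U_j$ uniform on $(0,1)$. This costs at most $w_j$ in total variation, because the ratio of the gamma density to the new density is at least $1-t$ at $t\in(0,1)$.

Let $H_r$ be the sum of the terms in coordinate $r$ that are not small. If $H_r$ is not identically zero, rescale that coordinate so that $\mathbb EH_r^2=1$. With $b=\sqrt\Lambda/a$, we claim that
$$\Pr(e^{-b}\le|H_r|\le e^b)\ge1-C\eta .$$
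Markov's inequality handles the upper tail. If $\operatorname{Var}H_r\le\eta$, Chebyshev's inequality handles the lower tail. Otherwise some term of $H_r$ has variance at least $\eta/n$. A gamma variable with shape at least $a$, scaled to variance one, gives mass at most $Ct^a$ to any interval of length $t\le1$. Conditioning on the other terms bounds the lower tail by $C(2e^{-b}\sqrt{n/\eta})^a\le C\eta$.

The logarithm of the modulus of each nonzero small term has density at most $a/\Lambda$. Except with probability $Cn^2/\sqrt\Lambda\le C\eta$, these logarithms are at least $2b$ apart from one another and from zero. On these events, $s_r$ obeys the following rule. If there is a nonzero small term, and either the largest one has modulus above one or $H_r\equiv0$, then $s_r$ is the sign of that largest term. Otherwise $s_r=\operatorname{sign}H_r$.

Now multiply all small weights by a common $\lambda\ge1$ that keeps them at most $a/\Lambda$. Replace each of their coefficients $z$ by $\operatorname{sign}(z)|z|^{1/\lambda}$. With the same $U_j$, this raises the moduli of the small terms to the power $1/\lambda$, so the outcome of the rule is unchanged. The sign law therefore changes by at most $CR\eta$.

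List $1$ and the weights below $1$ in decreasing order. Use this operation to reduce every ratio of consecutive values to at most $\Lambda$. After at most $n$ operations, all weights are at least $\Lambda^{-n}$. The total error is at most $CnR\eta\le1/R$.

*Step 2: a grid of weights.* For $w\ge1$, a standardized $\mathrm{Gamma}(w)$ variable is within $C/\sqrt w$ of a standard normal variable in total variation, by Stirling's formula and Pinsker's inequality. A variable with weight above $\Lambda$ may thus be replaced by an affine image of a $\mathrm{Gamma}(\Lambda)$ variable, at cost at most $\eta$.

The Fisher information for the shape $w$ is at most $w^{-1}+w^{-2}$. Hence, for $w<w'$,
$$\mathrm{TV}(\mathrm{Gamma}(w),\mathrm{Gamma}(w'))\le\int_w^{w'}(t^{-1/2}+t^{-1})\,dt .$$
So a fixed grid of $R^C$ values approximates every weight in $[\Lambda^{-n},\Lambda]$ at cost at most $\eta$. This leaves $R^{Cn}$ weight vectors and adds error at most $2n\eta\le1/R$.

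*Step 3: locations.* Fix one of these weight vectors. Each event $\{s_r=1\}$ is now an affine halfspace in $G\in\mathbb R^n$, and such halfspaces have VC dimension $n+1$. Under any probability measure, a class of VC dimension $V$ has an $\eta$-net for the probability of disagreement with at most $e(V+1)(2e/\eta)^V$ members (Haussler, 1995). Replacing each of the $q$ halfspaces by a member of the net costs at most $q\eta\le1/R$ and leaves $R^{Cnq}$ possibilities. ∎

*Proof of Theorem 4(b) and (c).* Two datasets with the same encoding have partition laws, and hence sign laws, within $2\varepsilon$ of each other. The datasets of Lemma S3 must therefore receive distinct encodings. This proves (b).

For (c), suppose each of these datasets has an accurate coreset of size at most $n$. If $n>R^2$, then $n\ge R^{3/2}/\varepsilon$ by (A4). Otherwise Lemma S4 applies. Since $2(\varepsilon+3/R)\le4\varepsilon$, no ball contains the coreset sign laws of two different datasets. Thus $CnR\log R\ge cR^{5/2}/\varepsilon$. ∎
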